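# On the surrogate losses that recover the optimal ROC curve under model misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary classification with a possibly misspecified model, we ask which surrogate losses recover the optimal Receiver Operating Characteristic (ROC) curve over the model. Liu and Zhu (2022) proved that the constrained method does so under the 0/1 loss, and left nonconvex surrogates open. We settle the question for continuous nonincreasing losses $V$, normalized by $V(0)=1$ and $V(+\infty)=0$. Over any fixed finite-dimensional linear model with an intercept and locally smooth features, the constrained method is consistent for all distributions if and only if $V$ is constant on $(-\infty,0]$. Thus the $\psi$ loss is consistent and the sigmoid loss is not. For every such model that is multivariate, the worst-case factor by which the method inflates the optimal error rates is exactly $V(-\infty)$. We also obtain sharp factors for the weighted method, the cutoff method and their combination, and a finite-sample version of the characterization.

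## 1 Introduction

False positives and false negatives seldom cost the same, so one often wants a family of classifiers covering the whole trade-off between them. Three ways of producing such a family are in common use. The *constrained method* minimizes one error under a varying bound on the other. The *weighted method* minimizes a varying weighted sum of the two. The *cutoff method* fits one discriminant function and varies its threshold.

Liu and Zhu [2022] proposed as the target the *optimal ROC curve over the model space*, which is the Pareto frontier of the attainable error pairs. Their main conclusion is that, under misspecification, only the constrained method recovers this curve. The positive half of that conclusion (their Proposition 1) is proved for the 0/1 loss, and the negative half (their Theorems S1, S2 and S4) rests on numerical examples. They recommend the $\psi$ loss of Shen et al. [2003] in practice, and leave the theory of nonconvex losses open.

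We strengthen both halves. We measure a method by the smallest factor $\rho$ such that it matches every classifier in the model up to $\rho$ in both error rates. Consistency means $\rho=1$. For a normalized loss $V$, put
$$\kappa=V(-\infty),\qquad m=\inf_z\{V(z)+V(-z)\}.$$
In *each* multivariate linear model, the factor of the constrained method is exactly $\kappa$, and that of the cutoff method is infinite. For bounded losses, varying both weight and cutoff, as in Bach et al. [2006], gives exactly $2\kappa/m$, or $\kappa/m$ after taking the convex hull. The weighted method alone has factor at most $2\kappa$, which is sharp over general model spaces.

Finite-sample theory for the constrained method with the 0/1 loss is due to Cannon et al. [2002] and Scott and Nowak [2005]; see Kalan and Kpotufe [2024] for minimax rates and Huang [2026] for refined asymptotics. Rigollet and Tong [2011] use convex losses and bound the excess surrogate error. Meisner et al. [2021] smooth the indicator with a bandwidth forced to zero, whereas our loss is fixed. Classification calibration [Bartlett et al., 2006] concerns unrestricted models, and Kitagawa et al. [2021] treat hinge losses when the model restricts the prediction set. Finocchiaro et al. [2025] separate thresholding from cost-sensitive training for linear classifiers.

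Several of our ingredients are borrowed. Rescaling a discriminant function until a bounded loss approaches the 0/1 loss is a standard device [e.g., McAllester and Keshet, 2011]. The failure of convex losses for a single misclassification risk was shown by Long and Servedio [2008] and Ben-David et al. [2012], and our simplest construction has the four-point geometry of the latter paper. The approximation properties of weighted sums come from multiobjective optimization [Bazgan et al., 2022; Helfrich et al., 2023]. The new results are the characterization and the exact factors. Their lower bounds must exclude a point of the optimal curve at *all* values of the tuning parameter, without convexity, and inside a model prescribed in advance.

Section 2 defines the factor and Section 3 determines it for each method. Examples and a discussion follow in Sections 4 and 5. The proofs are in the supplement.

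## 2 Approximating the optimal ROC curve over a model space

Let $P_+$ and $P_-$ be the laws of $X\in\mathbb R^p$ given $Y=1$ and $Y=-1$. We assume that they have Lebesgue densities. A measurable function $f$ predicts $1$ exactly where $f>0$. Its error pair is
$$e(f)=(\mathrm{FPR}(f),\mathrm{FNR}(f))=\big(P_-(f>0),\,P_+(f\le0)\big).$$
We draw ROC curves in these coordinates and compare pairs coordinatewise. The *optimal ROC curve* $\gamma(\mathcal F)$ over a set $\mathcal F$ of functions is the Pareto frontier, or set of minimal points, of the closure of $\{e(f):f\in\mathcal F\}$.

**Definition 1** (Model spaces). A nonempty set $\mathcal F$ of measurable functions *has an intercept* if it is closed under adding constants. It is *scalable* if it is closed under positive multiples and either has an intercept or consists of functions that vanish only on Lebesgue null sets.

A *linear model* is a finite-dimensional vector space of measurable functions containing the constants, whose members are all $C^1$ on some open ball $U$ and are not all constant there. It is *multivariate* if two members have linearly independent gradients at some point of $U$.

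Scalability does not restrict the classifiers: any set $\mathcal H$ of $\pm1$-valued classifiers is induced by $\{sh:s>0,\ h\in\mathcal H\}$. Linear models are scalable. Affine functions, polynomials of bounded positive degree, and additive splines are multivariate when they involve at least two variables.

A *loss* is a continuous nonincreasing $V:\mathbb R\to[0,\infty)$ with $V(0)=1$ and $V(+\infty)=0$. An affine change of its values brings any continuous nonincreasing function with $V(0)>\inf V>-\infty$ to this form. We have $1\le m\le\min(2,\kappa)$, and $\kappa=1$ exactly when $V$ is constant on $(-\infty,0]$. The surrogate error pair is
$$R(f)=(R_-(f),R_+(f))=\big(\mathbb E_{P_-}V(-f),\ \mathbb E_{P_+}V(f)\big).$$

Surrogate problems need not have minimizers. We therefore call a feasible $f$ a *$\xi$-solution* if its objective is at most the infimum plus $\xi$. To form a *population ROC curve* $\Gamma$ of a method, choose for each feasible value of its tuning parameter a sequence $f_n$ of $\xi_n$-solutions with $\xi_n\to0$. Collect all limit points of the sequences $e(f_n)$ and take the closure. This covers exact minimizers, and also minimizers with a vanishing penalty.

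**Definition 2** (Factor of a method). The *factor* $\rho(V,\mathcal F)$ is the infimum of the numbers $\rho\ge1$ with the following property: for all $P_\pm$, every population ROC curve $\Gamma$ of the method and every $f\in\mathcal F$, some point of $\Gamma$ is at most $\rho\,e(f)$. Replacing $\Gamma$ by its convex hull defines $\bar\rho(V,\mathcal F)$. The infimum of the empty set is $\infty$.

By compactness, $\rho=1$ if and only if the Pareto frontier of $\Gamma$ always equals $\gamma(\mathcal F)$. This is the notion of consistency used by Liu and Zhu [2022].

## 3 ROC curve estimation methods

### 3.1 Neyman-Pearson classification

For each level $t>0$, the constrained method solves
$$\underset{f\in\mathcal F}{\text{minimize}}\ R_+(f)\quad\text{subject to}\quad R_-(f)\le t.\tag{1}$$
Write $\rho_C$ for its factor. The following is our main result.

**Theorem 1.** *Let $V$ be a loss.*

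*(i) For every scalable $\mathcal F$, we have $\rho_C\le\kappa$.*

*(ii) For every multivariate linear model, and every linear model of dimension two, we have $\rho_C=\kappa$.*

*(iii) For every linear model of dimension $D$, we have $\rho_C\ge\kappa/(D-1)$. If $\kappa<\infty$, we also have*
$$\rho_C\ge1+\frac{\min(1,\kappa-1)}{2\kappa}.$$

*Consequently, over any given linear model, the constrained method is consistent for all distributions if and only if $V$ is constant on $(-\infty,0]$.*

Part (i) shows that the $\psi$ loss, $\psi(z)=\min\{1,(1-z)_+\}$, recovers the optimal ROC curve over an arbitrary set of classifiers, provided the scale of $f$ is free. Part (ii) shows that the factor does not depend on the multivariate model, so adding finitely many smooth features never lowers it. Since $\Gamma$ includes every level, recalibrating $t$ does not help either.

The same dichotomy holds for samples. Take $n_\pm$ independent observations from $P_\pm$, and define empirical $\xi$-solutions by using the empirical laws in (1). We make the usual measurability assumptions on suprema.

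**Theorem 2.** *(i) Let $\kappa<\infty$. Let $\mathcal F$ be scalable with an intercept, and let its classifiers have VC dimension $d_{\rm VC}<\infty$. Put $\epsilon_\pm=C\sqrt{(d_{\rm VC}+\log(2/\beta))/n_\pm}$, where $C$ is a universal constant. With probability at least $1-\beta$, for all $t$ and $\xi$, every empirical $\xi$-solution $\hat f$ at level $t$ satisfies*
$$\mathrm{FPR}(\hat f)\le t+\epsilon_-,\qquad \mathrm{FNR}(\hat f)\le\kappa\,\mathrm{FNR}(f)+(\kappa+1)\epsilon_++\xi$$
*for every $f\in\mathcal F$ with $\kappa(\mathrm{FPR}(f)+\epsilon_-)<t$.*

*(ii) Let $\kappa>1$ and let $\mathcal F$ be a linear model. There exist $P_\pm$, $h\in\mathcal F$ and $c,\xi>0$ such that, almost surely for all large $n_\pm$, every empirical $\xi$-solution $\hat f$ at every level satisfies*
$$\mathrm{FPR}(\hat f)\ge\mathrm{FPR}(h)+c\quad\text{or}\quad\mathrm{FNR}(\hat f)\ge\mathrm{FNR}(h)+c.$$

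For $\kappa=1$, part (i) matches the known guarantee for the 0/1 loss, with no margin condition or norm bound.

### 3.2 Weighted method

For each $w\in(0,1)$, the weighted method minimizes
$$R_w(f)=wR_-(f)+(1-w)R_+(f)\tag{2}$$
over $\mathcal F$. The class priors are absorbed into $w$. Write $\rho_W$ and $\bar\rho_W$ for its factors.

**Theorem 3.** *For every loss, with suprema taken over scalable model spaces,*
$$\sup_{\mathcal F}\rho_W=2\kappa,\qquad \sup_{\mathcal F}\bar\rho_W=\kappa.$$
*In every multivariate linear model, $2\le2\kappa/m\le\rho_W\le2\kappa$.*

Thus no loss makes the weighted method consistent in any multivariate linear model. With the $\psi$ loss its factor there is exactly two.

### 3.3 Cutoff method

The cutoff method fixes $w$ and one minimizing sequence $f_n$ for (2). Its population curve is the closure of the set of limit points of $e(f_n-z_n)$, over all real sequences $z_n$. Write $\rho_T$ and $\bar\rho_T$ for its factors.

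**Theorem 4.** *In every multivariate linear model, $\rho_T=\bar\rho_T=\infty$ for every loss and every $w$.*

Following Bach et al. [2006], one can instead take the closure of the union of these curves over $w\in(0,1)$. Write $\rho_{WT}$ and $\bar\rho_{WT}$ for the factors of this combined method.

**Theorem 5.** *Let $\kappa<\infty$. For every scalable $\mathcal F$ with an intercept,*
$$\rho_{WT}\le\frac{2\kappa}{m},\qquad\bar\rho_{WT}\le\frac{\kappa}{m}.$$
*Both are equalities in every multivariate linear model.*

Points of the convex hull correspond to randomized classifiers, which may lie outside the model. So $\bar\rho_{WT}=1$ says that the optimal curve is matched or dominated after randomization.

## 4 Examples

**Example 1 (Common losses).** In every multivariate linear model the factors are as follows. A dash marks a case not covered by Theorem 5.

| Loss | $\rho_C$ | $\rho_{WT}$ | $\bar\rho_{WT}$ |
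|---|---|---|---|
| $\psi$ loss | $1$ | $2$ | $1$ |
| Truncated hinge $\min\{c,(1-z)_+\}$, $c\ge1$ | $c$ | $\max(2,c)$ | $\max(1,c/2)$ |
| Sigmoid $2/(1+e^z)$ | $2$ | $2$ | $1$ |
| Savage $4/(1+e^z)^2$ | $4$ | $4$ | $2$ |
| Hinge, logistic, exponential | $\infty$ | – | – |

All of these losses are classification-calibrated. Among truncated hinge losses, only $\psi$ makes the constrained method consistent.

**Example 2 (Thresholds on the line).** Let $\mathcal F$ be the affine functions on $\mathbb R$ and let $V$ be the sigmoid loss. Fix $u\in(1/3,1/2)$. The proof of Theorem 1, with $\lambda=(1-u)/u$, gives a distribution on four intervals for which some threshold has both error rates at most $u$. Yet every point produced by the constrained method has an error rate of at least $1-u$. The two numbers can be arbitrarily close to $1/3$ and $2/3$.

## 5 Discussion

Under misspecification, the constrained method is consistent precisely when the loss charges all misclassified points equally. In multivariate models, the ratio between the largest and smallest such charge is the exact worst-case cost.

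Three constants remain undetermined: $\rho_C$ in non-multivariate linear models of dimension above two when $1<\kappa<\infty$; $\rho_W$ in a fixed multivariate linear model when $m>1$ and $\kappa<\infty$; and the factors of the combined method for unbounded losses. We have not treated nonmonotone losses. All results concern near-global solutions and do not address the cost of computing them.

# Supplementary material

## A Supporting lemmas

**Lemma S1.** *We always have $e(f)\le R(f)$. If $\kappa<\infty$ and $\mathcal F$ is scalable, then for each $f\in\mathcal F$ and $\epsilon>0$ some $g\in\mathcal F$ satisfies $R(g)\le\kappa e(f)+(\epsilon,\epsilon)$. If $\mathcal F$ has an intercept, this does not require $P_\pm$ to have densities.*

**Proof of Lemma S1.** The first claim holds because $V\ge0$ everywhere and $V\ge1$ on $(-\infty,0]$. By dominated convergence, as $M\to\infty$,
$$R(Mf)\to\big(\kappa P_-(f>0)+P_-(f=0),\ \kappa P_+(f<0)+P_+(f=0)\big).$$
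The limit is at most $\kappa e(f)$ if $P_-(f=0)=0$. With an intercept, apply this to $f-z$ for small $z>0$ with $P_-(f=z)=0$, and use $e(f-z)\to e(f)$ as $z\downarrow0$. ∎

The next lemma is known [Bazgan et al., 2022; Helfrich et al., 2023].

**Lemma S2.** *Let $\Gamma\subseteq[0,1]^2$ be compact and $y\in[0,\infty)^2$. Suppose that for every $w\in(0,1)$ some $x\in\Gamma$ has $wx_1+(1-w)x_2\le wy_1+(1-w)y_2$. Then $\Gamma$ contains a point at most $2y$, and its convex hull contains a point at most $y$.*

**Proof of Lemma S2.** Weights proportional to $1/(y_i+\epsilon)$ give $x\in\Gamma$ with $\sum_i x_i/(y_i+\epsilon)\le2$. Let $\epsilon\to0$ to get the first claim. If $y\notin\mathrm{conv}(\Gamma)+[0,\infty)^2$, some linear functional with nonnegative coefficients is strictly smaller at $y$ than on $\Gamma$. By compactness its coefficients can be perturbed to be positive, contradicting the hypothesis. ∎

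**Lemma S3.** *Let $\mathcal F$ be a linear model. Let $r=1$, or let $r\in\{1,2\}$ if $\mathcal F$ is multivariate. There are an open ball $B$ with closure in $U$, with $d=\dim\mathcal F|_B$, and distinct points $x_1,\dots,x_{d-r}\in B$ such that*
$$N=\{f\in\mathcal F|_B:\ f(x_1)=\dots=f(x_{d-r})=0\}$$
*has dimension $r$, and each nonzero member of $N$ has nonzero gradient at every $x_j$. Here $2\le d\le\dim\mathcal F$, and $d\ge3$ if $\mathcal F$ is multivariate.*

**Proof of Lemma S3.** Put $r_0=2$ in the multivariate case and $r_0=1$ otherwise. Since $\mathcal F$ contains the constants, there are directions $v_1,\dots,v_{r_0}$ and a ball with closure in $U$ at each point $x$ of which the functionals
$$f(x),\ \partial_{v_1}f(x),\ \dots,\ \partial_{v_{r_0}}f(x)$$
are linearly independent on $\mathcal F$. Among its open sub-balls choose $B$ minimizing $d$. Then $d\ge r_0+1$. By minimality, a member of $\mathcal F|_B$ that vanishes on a nonempty open set is zero. So the evaluations at the points of any nonempty open subset of $B$ span the dual of $\mathcal F|_B$.

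Let $G_j\subseteq B^{d-r}$ be the set of tuples for which
$$f(x_1),\dots,f(x_{d-r}),\ \partial_{v_1}f(x_j),\dots,\partial_{v_r}f(x_j)$$
form a basis of that dual. This set is open. It is also dense: choose $x_j$ arbitrarily, then choose the other points one at a time in prescribed open sets, enlarging the span each time. Any tuple in $\bigcap_jG_j$ has the stated properties. ∎

For a linear model we now identify $\mathcal F$ with $\mathcal F|_B$ and put $\|f\|=\sup_B|f|+\sup_B|\nabla f|$. The unit sphere is compact.

Our distributions are mixtures of uniform laws on finitely many disjoint closed balls in $B$, each carrying a label $y=\pm1$. The *mass* of a ball is its class-conditional probability, and the *margin* of $f$ on it is $yf$. We say that $f$ *hits* a ball if it classifies at least one of its points correctly. A ball that is not hit contributes its whole mass to an error rate.

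For a unit vector $\nu$ and $0<\epsilon<1$, the *$\epsilon$-pair at $(x,\nu)$* consists of the balls of radius $\epsilon^2$ centered at $x\pm\epsilon\nu$, with labels $\pm1$.

**Lemma S4.** *If $f$ hits both balls of an $\epsilon$-pair, then $|f|\le4\epsilon\|f\|$ on their convex hull. If $f_n\to f$ in norm, $\epsilon_n\to0$, and $f_n$ hits both balls of the $\epsilon_n$-pair at $(x,\nu)$, then $f(x)=0$ and $\partial_\nu f(x)\ge0$.*

**Proof of Lemma S4.** The convex hull has diameter at most $4\epsilon$ and contains a zero of any function hitting both balls. This gives the first claim and $f(x)=0$. If $x_n^\pm$ are correctly classified points of the two balls, then
$$0<\frac{f_n(x_n^+)-f_n(x_n^-)}{2\epsilon_n}\to\partial_\nu f(x).\qquad∎$$

A *$\delta$-trap* is a family of disjoint balls containing, for each label, $k$ *inner* balls, $q$ *anchors* and one *outer* ball. Call a function *good* if it hits every inner ball and every anchor. We require three properties.

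- **(T1)** Some $h\in\mathcal F$ correctly classifies every point of the inner balls and anchors.
- **(T2)** For each good $f\in\mathcal F$ there is $s>0$ such that $|f|\le\delta s$ on the inner balls and $f$ has margin at most $-s$ on both outer balls.
- **(T3)** Some $g\in\mathcal F$ has $|g|\le\delta$ on the inner balls and margin at least $1$ on all other balls.

**Lemma S5.** *Every linear model has $\delta$-traps for all $\delta>0$ with $k=d-1$ and $q=0$. Every multivariate linear model has $\delta$-traps for all $\delta>0$ with $k=1$ and $q=d-2$.*

**Proof of Lemma S5.** Both constructions depend on a small $\epsilon>0$. Balls around fixed centers have radius $\epsilon^2$.

*First construction.* Apply Lemma S3 with $r=1$. Let $f_0$ span $N$, with $\|f_0\|=1$, and put $\nu_j=\nabla f_0(x_j)/|\nabla f_0(x_j)|$. The inner balls are the $\epsilon$-pairs at $(x_j,\nu_j)$. Since $f_0$ takes both signs, we can center the outer balls at points $o^\pm$ with $\pm f_0(o^\pm)<0$. Put $h=f_0$ and $g_0=-f_0$.

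*Second construction.* Apply Lemma S3 with $r=2$, and let $f_0,f_1$ be a basis of $N$. Their gradients at $x_1$ are linearly independent, so some unit vector $\nu_1$ has $\partial_{\nu_1}f_0(x_1)=0<\partial_{\nu_1}f_1(x_1)$. For $j\ge2$ put $\nu_j=\nabla f_0(x_j)/|\nabla f_0(x_j)|$. Scale $f_1$ down so that $\partial_{\nu_j}(f_0\pm f_1)(x_j)>0$ for all $j\ge2$.

The map $(f_0,f_1)$ is a submersion at $x_1$, so its image contains a neighborhood of the origin. For a small fixed $b>0$ we can therefore choose the following balls.

- The inner balls are the $\epsilon$-pair at $(x_1,\nu_1)$.
- The anchors are the $\sqrt\epsilon$-pairs at $(x_j,\nu_j)$ for $j\ge2$, together with two balls of labels $\pm1$ centered where $(f_0,f_1)=\pm(b,0)$.
- The outer centers $o^\pm$ satisfy $(f_0,f_1)(o^\pm)=\mp(b,2b)$.

Put $h=f_0+f_1$ and $g_0=f_0-f_1$.

*Verification.* In both constructions the balls are disjoint for small $\epsilon$, and first-order expansions give (T1). They also show that $g_0=O(\epsilon)$ on the inner balls, while its margin on the other balls is at least a positive constant times $\sqrt\epsilon$. So a multiple of $g_0$ satisfies (T3) for small $\epsilon$.

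For (T2), we claim that there is $c>0$ such that, for all small $\epsilon$, each good $f$ of norm one has margin at most $-c$ on both outer balls. Otherwise compactness gives, along some sequence $\epsilon\to0$, a limit $f$ of good functions with norm one and nonnegative margin at $o^+$ or $o^-$. By Lemma S4, $f\in N$ and $\partial_{\nu_1}f(x_1)\ge0$.

In the first construction this forces $f=f_0$, whose margins at $o^\pm$ are negative. In the second, $f=\alpha_0f_0+\alpha_1f_1$ with $\alpha_1\ge0$, and the two anchors with fixed centers give $\alpha_0\ge0$. Both margins then equal $-b(\alpha_0+2\alpha_1)<0$. This contradiction proves the claim.

Finally take $s=c\|f\|$. By Lemma S4, (T2) holds once $4\epsilon\le c\delta$. ∎

**Lemma S6.** *In the notation of the first construction, write $x_j(\ell)=x_j+\ell\nu_j$. There are $\eta,c>0$ such that the segments $x_j([-\eta,\eta])$ are disjoint subsets of $B$, and the bounds*
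$$\partial_{\nu_j}f(x_j(\ell))\ge c\|f\|\qquad(|\ell|\le\eta,\ 1\le j\le d-1)\tag{S1}$$
*hold in the following two senses.*

*(a) Every $f$ that hits all balls of the $\eta$-pairs at $(x_j,\nu_j)$ satisfies (S1).*

*(b) For any $\ell_1,\dots,\ell_{d-1}\in(-\eta,\eta)$, some $f$ of norm one vanishes at all $x_j(\ell_j)$ and satisfies (S1).*

**Proof of Lemma S6.** For small $c$ and $\eta$, (S1) holds on a fixed neighborhood of $f_0$. By Lemma S4 and compactness, the normalized functions in (a) converge uniformly to $f_0$ as $\eta\to0$. In (b), the $d-1$ linear equations have a solution of norm one. All limits of such solutions as $\eta\to0$ equal $\pm f_0$, so for small $\eta$ the solution or its negative lies in that neighborhood. ∎

## B Proofs

Given a trap and $\lambda>1$, the *trap distribution* puts mass $a/k$ on each inner ball, $a$ on each anchor and $u=a/\lambda$ on each outer ball. Here $a=(1+q+1/\lambda)^{-1}$ does not depend on $\delta$. By (T1) and the definition of a good function,
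$$e(h)\le(u,u),\qquad \max\{\mathrm{FPR}(f),\mathrm{FNR}(f)\}\ge a/k\ \text{ if $f$ is not good}.\tag{S2}$$

**Proof of Theorem 1.**

*Step 1: the upper bound.* Assume $\kappa<\infty$, and let $\kappa\,\mathrm{FPR}(f)<t$. For small $\epsilon$, the function given by Lemma S1 is feasible in (1). So every $\xi$-solution $f^*$ satisfies
$$e(f^*)\le R(f^*)\le\big(t,\ \kappa\,\mathrm{FNR}(f)+\xi\big).\tag{S3}$$
Let $\xi\to0$ and then $t\downarrow\kappa\,\mathrm{FPR}(f)$. Since $\Gamma$ is compact, (i) follows.

*Step 2: the lower bound from traps.* Assume $\kappa>1$. Fix $1<\lambda<\kappa$ and $L>0$ with $V(-L)>\lambda$, and use the trap distribution. Let $f$ be good, with $s$ as in (T2).

- If $s\ge L$, the outer balls give $R_\pm(f)\ge uV(-L)>a$.
- If $s<L$, then $R_\pm(f)\ge aV(\delta L)+u\ge a+u/2$ for small $\delta$.

On the other hand, (T3) gives
$$R_\pm(\delta^{-1/2}g)\le aV(-\sqrt\delta)+V(\delta^{-1/2})\longrightarrow a\qquad(\delta\to0).$$
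Hence for small $\delta$ there is $\Delta>0$ such that
$$\text{for every good } f,\text{ some } f'\in\mathcal F\text{ has } R(f')\le R(f)-(\Delta,\Delta).\tag{S4}$$
Whenever $f$ is feasible, so is $f'$. Thus no good function is a $\xi$-solution with $\xi<\Delta$, at any level. By (S2), $\rho_C\ge\lambda/k$. Letting $\lambda\uparrow\kappa$ and using Lemma S5 proves (ii), and also $\rho_C\ge\kappa/(d-1)\ge\kappa/(D-1)$.

*Step 3: a distribution for the remaining bound.* By Step 2 we may assume $1<\kappa<\infty$ and $d\ge3$. Fix
$$0<b<\sigma<\tfrac12\min(1,\kappa-1),\qquad\theta=b/\kappa.$$
Take $\eta,c$ from Lemma S6. For small $\tau>0$, use the following balls of radius $\tau^2$.

| Ball | Center | Label | Mass |
|---|---|---|---|
| $I^+$ | $x_1(-\tau)$ | $+1$ | $a$ |
| $I^-$ | $x_1(\tau)$ | $-1$ | $a$ |
| $J^+$ | $x_2(0)$ | $+1$ | $(1-\theta)a$ |
| $J^-$ | $x_2(\eta-\tau)$ | $-1$ | $\theta a$ |

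Divide the remaining mass of each class equally among anchors of radius $\tau^2$ centered at $x_j(\pm\eta)$, with labels $\pm1$. Choose $a$, independently of $\tau$, so small that each anchor has mass at least $2\kappa a$.

Lemma S6(b), with $\ell_1=-\eta/2$, $\ell_2=\eta-\tau/2$ and all other $\ell_j=0$, gives $h$ with
$$e(h)=(a,(1-\theta)a).$$
For this distribution, call $f$ *good* if $\mathrm{FPR}(f)<(1+\theta)a$ and $\mathrm{FNR}(f)<a$. It suffices to prove (S4). Indeed, (S4) gives $\rho_C\ge\min\{1+\theta,(1-\theta)^{-1}\}=1+\theta$, and we may let $b\uparrow\frac12\min(1,\kappa-1)$.

*Step 4: surrogate errors of good functions.* Let $f$ be good and put $s=\|f\|$. It hits all anchors, so (S1) holds. It also hits $I^+$, so $z=\max_{I^+}f$ is positive. For small $\tau$, (S1) gives $f\ge z$ on $I^-$.

Thus all of $I^-$ is misclassified, and $f$ must hit $J^-$. For small $\tau$ it follows that $f\le2\tau s$ on the anchor at $x_2(\eta)$, and that $f\le-c\eta s/2$ on $J^+$.

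If $s\le\tau^{-1/2}$, that anchor contributes at least $2\kappa aV(2\sqrt\tau)\ge\kappa a$ to $R_+(f)$. Otherwise $J^+$ contributes at least $(1-\theta)aV(-c\eta\tau^{-1/2}/2)$. Therefore, uniformly over good $f$ as $\tau\to0$,
$$R(f)/a\ge\big(V(-z),\ V(z)+\kappa-b\big)-o(1).\tag{S5}$$

*Step 5: functions that do better.* Let $g$ be given by Lemma S6(b) with $\ell_2=-\eta/2$ and all other $\ell_j=0$. It is $O(\tau)$ on $I^\pm$, and its margin on $J^+$ and the anchors is bounded below by a positive constant. The loss on $J^-$ is at most $\kappa$. So for each fixed $z'$,
$$R(\tau^{-1/2}g+z')/a\le\big(V(-z')+b,\ V(z')\big)+o(1).\tag{S6}$$
We compare the main terms of (S5) and (S6), using $\sigma+b<\min(1,\kappa-1)$.

Suppose first that some $z_0\ge0$ has $V(z_0)\le\sigma$ and $V(-z_0)\le1+\sigma$. With $z'=-z_0$, the main term of (S6) is at most $(\sigma+b,1+\sigma)$, while that of (S5) is always at least $(1,\kappa-b)$.

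If there is no such $z_0$, each good $f$ falls into one of two cases.

- If $V(z)>\sigma$, the main term of (S5) is at least $(1,\kappa+\sigma-b)$. Use a fixed $z'$ with $V(-z')+b<1$, and note that $V(z')\le\kappa$.
- If $V(-z)>1+\sigma$, the main term of (S5) is at least $(1+\sigma,\kappa-b)$. Use $z'=0$, which gives $(1+b,1)$.

Each comparison has a fixed positive gap in both coordinates. Hence (S4) holds for small $\tau$. ∎

**Proof of Theorem 2.** (i) The VC uniform deviation inequality [Talagrand, 1994] gives, with probability at least $1-\beta$, that the true and empirical false positive rates differ by at most $\epsilon_-$ for all $f\in\mathcal F$, and the false negative rates by at most $\epsilon_+$. By the last sentence of Lemma S1, (S3) holds for the empirical laws. Applying the deviation bounds to $f$ and $\hat f$ gives the claim.

(ii) If $d=2$ or $\kappa=\infty$, use the distribution of Step 2 with $k<\lambda<\kappa$. Otherwise use that of Step 3. In either case, a function that is not good has an error rate exceeding that of $h$ by a fixed positive amount.

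The bounds proving (S4) were obtained by multiplying the mass of each ball by a pointwise bound for the loss on it, and only finitely many functions $f'$ were used. For any $\epsilon>0$, almost surely all empirical masses eventually lie within factors $1\pm\epsilon$ of the true masses. The lower and upper bounds then change by at most those factors. For small $\epsilon$, (S4) therefore holds for the empirical surrogate errors with $\Delta/2$ in place of $\Delta$, where $\Delta$ is the gap between those bounds. Take $\xi<\Delta/2$. ∎

**Proof of Theorem 3.** Assume $\kappa<\infty$ for the upper bounds. By Lemma S1, a $\xi$-solution of (2) has weighted classification error at most
$$\kappa\{w\,\mathrm{FPR}(f)+(1-w)\mathrm{FNR}(f)\}+\xi$$
for every $f\in\mathcal F$. Let $\xi\to0$ and apply Lemma S2 with $y=\kappa e(f)$.

For sharpness, allow $\kappa=\infty$. Fix $1<\lambda<2\kappa$ and $L>0$ with $V(-L)>\lambda/2$. Put $a=1/4$ and $u=a/\lambda$, and let $P_\pm$ be uniform on two disjoint balls. Define three functions, equal to $1$ off these balls, by their margins.

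- For each sign, $f_\pm$ has margin $-\delta$ on a set of mass $a$ in class $\pm1$, and margin $1$ on the rest of both balls.
- The function $h$ has margin $-1$ on a set of mass $u$ in each class, and margin $\delta$ on the rest.

Let $\mathcal F$ consist of their positive multiples. For every $s>0$,
$$R_\pm(sh)\ge\min\{uV(-L),\ (1-u)V(\delta L)\},$$
which exceeds $a/2$ by a fixed amount for small $\delta$. For every $w$, the average of the two numbers $R_w(\delta^{-1/2}f_\pm)$ is at most $\frac a2V(-\sqrt\delta)+V(\delta^{-1/2})$, which tends to $a/2$.

So for small $\delta$, minimizing sequences eventually avoid the multiples of $h$, and $\Gamma\subseteq\{(a,0),(0,a)\}$. As $e(h)=(u,u)$, we get $\rho_W\ge\lambda$ and $\bar\rho_W\ge\lambda/2$.

Finally, let $\mathcal F$ be a multivariate linear model. If $\kappa<\infty$, then $\rho_W\ge\rho_{WT}=2\kappa/m$ by Theorem 5, proved below. If $\kappa=\infty$, then (S4) also excludes good functions from being near-solutions of (2), and Step 2 gives $\rho_W=\infty$. ∎

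**Proof of Theorem 4.** Here $d\ge3$. Take $\eta,c$ from Lemma S6 and use balls of radius $\tau^2$. Place anchors with labels $\pm1$ at $x_j(\pm\eta)$ for all $j$, and also at $x_2(\pm\tau)$. Give each anchor mass $\mu=(1-\epsilon)/d$, where $0<\epsilon\le\mu$. Place two further balls, of mass $\epsilon$ and labels $\pm1$, at $x_1(\mp\eta/2)$.

For small $\tau$, Lemma S6(b) with $\ell_1=\pm3\eta/4$ and all other $\ell_j=0$ shows that $(0,\epsilon)$ and $(\epsilon,0)$ are attainable.

Suppose that one function $f$ had cutoffs $z,z'$ with
$$e(f-z)<(\epsilon,\mu),\qquad e(f-z')<(\mu,\epsilon),$$
strictly in both coordinates. Then $f-z$ and $f-z'$ hit all anchors. Rescale so that $\|f-z\|=1$. Both functions have a zero in the convex hull of the $\tau$-pair at $(x_2,\nu_2)$, so $|z-z'|\le4\tau$.

However, $f-z$ hits the negative ball at $x_1(\eta/2)$, and $f-z'$ hits the positive ball at $x_1(-\eta/2)$. By (S1), $z-z'\ge c\eta-2\tau^2$. This is impossible for small $\tau$.

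Every minimizing sequence therefore has a subsequence along which the same one of the two kinds of cutoff is absent, say the first. On the curve of that subsequence, and on its convex hull, every point with $\mathrm{FPR}=0$ has $\mathrm{FNR}\ge\mu$. Comparison with $(0,\epsilon)$ shows that both factors are at least $\mu/\epsilon$. Let $\epsilon\to0$. ∎

**Proof of Theorem 5.**

*Upper bounds.* We use the standard device of a random threshold. Since $m\le\kappa$, there is a real random variable $\zeta$ with $\mathbb P(\zeta\ge z)=\min\{V(z),m\}/m$. By the definition of $m$,
$$\mathbb P(\zeta\ge z)\le V(z)/m,\qquad\mathbb P(\zeta<z)\le V(-z)/m.$$
Fubini's theorem gives $\mathbb E\,e(f^*-\zeta)\le R(f^*)/m$ for every $f^*$. So some cutoff of $f^*$ has weighted classification error at most $R_w(f^*)/m$. Apply this along minimizing sequences, and use Lemmas S1 and S2 with $y=(\kappa/m)e(f)$.

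*Lower bounds.* Fix $1<\lambda<2\kappa/m$ and use the trap distribution with $k=1$. Since $\kappa u>am/2$, we can fix $L>0$, $z_0\in\mathbb R$ and $Z\ge L$ with
$$uV(-L)>\tfrac a2\{V(z_0)+V(-z_0)\},\qquad(a+u)V(-Z/2)>\kappa a.$$
With $g$ from (T3), put $g_{z'}=\delta^{-1/2}g+z'$. Then
$$R_\pm(g_{z'})\le aV(\pm z'-\sqrt\delta)+V(\delta^{-1/2}\pm z').\tag{S7}$$

We claim that, for one sufficiently small $\delta$ and every $w\in(0,1)$, the functions $f$ having a good cutoff $f-z$ satisfy $R_w(f)\ge\inf R_w+\Delta_w$ for some $\Delta_w>0$ independent of $f$ and $z$.

By (T2), we have $|f-z|\le\delta s$ on the inner balls, $f\le z-s$ on the positive outer ball, and $f\ge z+s$ on the negative outer ball. These inequalities and (T3) are symmetric under changing signs and exchanging the classes, so assume $z\ge0$.

*Case 1: $s\ge z+L$.* Then $R_\pm(f)\ge uV(-L)$. By (S7), the average of $R_w(g_{z_0})$ and $R_w(g_{-z_0})$ is at most $\frac a2\{V(z_0)+V(-z_0)\}+o(1)$ as $\delta\to0$, uniformly in $w$. This gives a fixed gap.

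*Case 2: $s<z+L$ and $z\ge Z$.* For $\delta\le1/4$ we have $\delta s\le z/2$. Hence $R_-(f)\ge(a+u)V(-Z/2)>\kappa a$. But $R(M(g+\frac12))\to(\kappa a,0)$ as $M\to\infty$. This gives a gap of a fixed positive multiple of $w$.

*Case 3: $s<z+L$ and $z<Z$.* For small $\delta$ we have $\delta s\le\sqrt\delta$, so
$$R_+(f)\ge aV(z+\sqrt\delta)+uV(Z),\qquad R_-(f)\ge aV(-z+\sqrt\delta)+u.$$
Take $z'=z+2\sqrt\delta$. For small $\delta$ we have $V(\delta^{-1/2})\le uV(Z)$; if $V(Z)=0$, both sides vanish. So (S7) gives $R_+(g_{z'})\le R_+(f)$. By uniform continuity of $V$ on compact sets, it also gives $R_-(g_{z'})\le R_-(f)-u/2$ for small $\delta$, uniformly in $z\in[0,Z]$. The gap is at least $wu/2$, and the claim follows.

Thus the terms of every minimizing sequence eventually have no good cutoff. By (S2), each point of $\Gamma$ has a coordinate at least $a$. Each point of its convex hull then has coordinate sum at least $a$, and hence a coordinate at least $a/2$. Comparison with $e(h)\le(u,u)$ gives $\rho_{WT}\ge\lambda$ and $\bar\rho_{WT}\ge\lambda/2$. Let $\lambda\uparrow2\kappa/m$. ∎
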